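# The limit distribution of the $L_\infty$-error of bivariate Grenander-type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a smooth function on $[0,1]^2$ that is strictly decreasing in each variable. We study the isotonic least squares estimator of $f$ under random design and, when $f$ is a density, its nonparametric maximum likelihood estimator. For the supremum error $M_n$, weighted or not, we prove that $\frac32\log n\,(M_n/m_n-1)$ converges to the standard Gumbel law, where $m_n$ is of order $n^{-1/4}(\log n)^{5/24}$. A smoothed bootstrap then gives asymptotically exact confidence bands.

*AMS subject classifications.* Primary 62E20, 62G20; secondary 62G07, 62G08, 62G15.

*Key words.* Supremum distance, extremal limit theorem, multiple isotonic regression, block decreasing density, confidence band.

## 1. Introduction

Much is known about the distribution of monotone estimators in one variable. Prakasa Rao [22] found the pointwise limit of Grenander's estimator. The inverse process of Groeneboom [12] led to limit laws for $L_k$-errors; see [8]. Durot, Kulikov and Lopuhaä [9] showed that the standardized supremum error is asymptotically Gumbel, which is the result needed to calibrate a confidence band.

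The same estimators are classical in two variables [24]. Consistency was studied in [15, 21], and the $L_2$-error of least squares is at most $n^{-1/4}$ up to logarithms [4, 13]. Limit laws are available on discrete ordered sets [3]. Pointwise limits and confidence intervals [14, 7] are known for the block estimator of [11], in which rectangles replace the upper and lower sets of the max-min formula. Han and Zhang [14] remark that a limit theory is hard to expect for least squares itself, because the noise indexed by lower sets is not tight. We know of no limit law for the supremum error of any of these multivariate estimators.

In this paper we prove such a law for the bivariate least squares and maximum likelihood estimators, and we use it to build confidence bands. There is no white noise limit problem to pass to, since the largest standardized noise of a lower set diverges like $(\log n)^{3/4}$. The divergence turns out to help. It acts on the level curves of the estimator as a surface tension, and keeps them nearly straight.

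In [9], the Gumbel law comes from an exact expansion of the tail of Chernoff's density. No such formula is available here, and we replace it by three steps.

1. We find the logarithm of the tail probability of a level curve, up to a relative error that is a negative power of $\log n$.
2. We show that noise at distance $L$ has an effect of smaller order than $1/L$, in suitable units.
3. By exponential tilting, the second step makes minus the logarithm of the tail almost midpoint concave at every small scale. This carries its slope from the coarse scale of the first step down to the scale of the Gumbel fluctuations.

Several ingredients come from elsewhere. The passage through an inverse process follows [12, 9]. The order $(\log n)^{3/4}$ is the up-right matching theorem [25, 18, 23]. Area-preserving maps determine the form of the surface tension, as they do for longest increasing subsequences [2]. Curves that trade Dirichlet energy against white noise are studied in [20, 6]; see also [5]. Our second step compares a gain in volume with a cost at the boundary, in the spirit of [1]. The third is a multiscale form of the fact that convergence of concave functions implies convergence of their slopes.

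Section 2 contains the assumptions and main results. The corresponding results for the inverse process are stated in Section 3 and proved in Section 4. Section 5 transfers them to the estimators.

## 2. Assumptions and main results

Order the plane coordinatewise. A *lower set* is a set that contains, with each of its points, all smaller points. We consider two models with $n$ i.i.d. observations.

**(R)** We observe $(X_i,Y_i)$, where $X_i$ has density $p$ on $[0,1]^2$ and $Y_i=f(X_i)+\sigma(X_i)\varepsilon_i$, with $\varepsilon_i$ independent of $X_i$. Put $F_n=n^{-1}\sum Y_i\delta_{X_i}$ and $G_n=n^{-1}\sum\delta_{X_i}$.

**(D)** We observe $X_i$ with density $p=f$ on $[0,1]^2$. Put $F_n=n^{-1}\sum\delta_{X_i}$, and let $G_n$ be Lebesgue measure.

A *Grenander-type estimator* is a nonincreasing function $\hat f_n$ such that, for every $a\in\mathbb R$,
$$\{\hat f_n\ge a\}\ \text{ maximizes }\ F_n-aG_n\ \text{ over the lower sets of }[0,1]^2. \tag{2.1}$$
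Every nonincreasing least squares estimator in (R) has this property [24]. So does the maximum likelihood estimator in (D) [21].

### 2.1. Uniform rate of convergence

We make the following assumptions.

**(A1)** The partial derivatives of $f$ are strictly negative and Hölder continuous on $[0,1]^2$. We write $f_j=|\partial_jf|$.

**(A2)** In (R), $p$ and $\sigma$ are positive and Hölder continuous, $\mathbb E\varepsilon_1=0$, $\mathbb E\varepsilon_1^2=1$, and $\mathbb E|\varepsilon_1|^q<\infty$ for some $q>4$. In (D), $f$ is positive on $[0,1]^2$.

**(A3)** The weight $w$ is positive and Hölder continuous on $[0,1]^2$. The rectangles $T_n\subset[0,1]^2$ have side lengths bounded away from zero, and lie at distance at least $n^{-1/4}(\log n)^{10}$ from the boundary.

Our object is
$$M_n=\sup_{x\in T_n}\frac{|\hat f_n(x)-f(x)|}{w(x)}.$$
Let $A=(f_1f_2\sigma^2/p)^{1/4}$ in (R) and $A=(f_1f_2f)^{1/4}$ in (D). For independent standard normal variables $Z_{ij}$, define
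$$\beta_m=\frac1m\,\mathbb E\max_{\mathcal L}\sum_{(i,j)\in\mathcal L}Z_{ij},\qquad b_n=\beta_{\lceil n^{1/4}\rceil},\qquad I=\frac{\pi}{3\,\Gamma(3/4)^4},$$
where $\mathcal L$ ranges over the lower sets of $\{1,\dots,m\}^2$. We shall see that $b_n\asymp(\log n)^{3/4}$.

**Theorem 2.1.** *Assume (A1)–(A3). Then*
$$M_n=(1+o_p(1))\;n^{-1/4}\,b_n^{-1/6}\Big(\frac{\log n}{I}\Big)^{1/3}\sup_{T_n}\frac Aw .$$
*In particular, $M_n$ is of exact order $n^{-1/4}(\log n)^{5/24}$.*

### 2.2. Limiting distribution

The following is our main result.

**Theorem 2.2.** *Assume (A1)–(A3), and let $m_n$ be an $e^{-1}$-quantile of $M_n$. Then, for every $x\in\mathbb R$,*
$$\mathbb P\Big(\frac32\log n\,\Big\{\frac{M_n}{m_n}-1\Big\}\le x\Big)\to\exp\{-e^{-x}\}.$$

Taking $w=A$ gives the standardized error, and $w=1$ the ordinary supremum distance. The factor $3/2$ does not depend on the model, on $f$ or on $w$. When the univariate theorem of [9] is written in this form, the factor is $1$.

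### 2.3. Confidence bands

Theorem 2.1 identifies $m_n$ to first order only, and we have no closed formula with relative error $o(1/\log n)$. A band does not require one, because the bootstrap reproduces $m_n$ to this accuracy.

Let $\tilde f$ be a pilot estimator, which in (D) is a density. In (R), also let $\tilde p$, $\tilde\sigma$ and $\tilde Q$ estimate $p$, $\sigma$ and the law $Q$ of $\varepsilon_1$, where $\tilde p$ is a density and $\tilde Q$ has mean zero.

**(A4)** For some $\kappa>0$, $\|\tilde f-f\|_\infty+\|\nabla\tilde f-\nabla f\|_\infty=O_p(n^{-\kappa})$. In (R), the same bound holds for $\|\tilde p-p\|_\infty$, for $\|\tilde\sigma-\sigma\|_\infty$ and for the $L_4$-Wasserstein distance between $\tilde Q$ and $Q$, and the $q$th absolute moment of $\tilde Q$ is $O_p(1)$.

Any polynomial rate is enough, so the pilot needs no optimal bandwidth. Draw $n$ observations from the pilot model and compute their Grenander-type estimator $\hat f_n^*$. Let $\hat q_n$ be the conditional $(1-\alpha)$-quantile of $\sup_{T_n}|\hat f_n^*-\tilde f|/w$.

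**Theorem 2.3.** *Assume (A1)–(A4). Then, for $\alpha\in(0,1)$,*
$$\mathbb P\big(|\hat f_n(x)-f(x)|\le\hat q_n\,w(x)\text{ for all }x\in T_n\big)\to1-\alpha .$$

The proofs use an invariance of the planar Poisson process. They do not cover lattice designs or higher dimensions.

## 3. The inverse process

The inverse of $\hat f_n$ at a given level is now a curve. Put
$$K=\log n,\qquad c=\Big(\frac{b_n^2}{2K}\Big)^{1/3}\asymp K^{1/6}.$$
In Section 5 we choose local coordinates $(t,y)$ in which the level curves of $f$ are nearly horizontal, and a lower set is the region below the graph of a $c$-Lipschitz function. Here we describe the problem that (2.1) becomes in these coordinates.

Take a Poisson process $(P_i)$ on $\mathbb R^2$ of intensity $\rho$, with i.i.d. marks $\xi_i$. Suppose that, for fixed $C_0,\kappa>0$,
$$K^{-C_0}\le\rho/\sqrt n\le K^{C_0},\qquad \mathbb E\xi^2=1,\qquad \mathbb E\xi^4\le C_0,\qquad|\xi|\le n^{1/4-\kappa}. \tag{3.1}$$
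We call the random signed measure
$$W(h)=(\rho K)^{-1/2}\Big\{\sum_i\xi_ih(P_i)-\rho\,\mathbb E\xi\int h\Big\}$$
a *standard noise*. It satisfies $\operatorname{Var}W(h)=\|h\|_2^2/K$. All estimates below are uniform over noises that satisfy (3.1).

A *curve* on an interval $J$ is a $c$-Lipschitz function $\gamma$, together with an assignment of each Poisson point on its graph to the lower or the upper side. Let $W_J[\gamma]$ be the signed $W$-mass between the axis $y=0$ and $\gamma$ over $J$. We use the same notation for step functions, and omit $J$ when it is clear. Put
$$V_a(\gamma)=W_J[\gamma]-\frac12\int_J(\gamma-a)^2 .$$

Let $R=K^8$. A *maximizer for $(t,a)$* is a curve from $(t-R,a)$ to $(t+R,a)$ that maximizes $V_a$. One exists by compactness. Define
$$\zeta^\pm(t,a)=\sup\{\pm(\gamma(t)-a):\gamma\text{ is a maximizer for }(t,a)\},\qquad\zeta=\zeta^+\vee\zeta^- .$$
These fields are stationary in $(t,a)$. Reflecting $y$ and changing the sign of the marks exchanges $\zeta^+$ and $\zeta^-$, so it is enough to prove statements for one sign. Fix $\nu=10^{-3}$ and $D=K^{\nu/8}$, and write
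$$P^\pm(u)=\mathbb P\Big(\sup_{[0,D]^2}\zeta^\pm>u\Big).$$
The next three results are uniform for $u$ in compact subsets of $(0,\infty)$.

**Theorem 3.1.** *We have $-K^{-1}\log P^\pm(u)=Iu^3+O(K^{-0.149})$.*

**Theorem 3.2.** *Uniformly for $s$ in bounded sets,*
$$\frac{P^\pm(u+s/K)}{P^\pm(u)}=\exp\{-3Iu^2s+o(1)\}.$$

**Corollary 3.1.** *Let $\lambda_W(u)=\{P^+(u)+P^-(u)\}/D^2$. Uniformly over convex sets $\mathcal Q\subset[-K^{10},K^{10}]^2$ that contain a disc of radius $K$,*
$$\mathbb P\Big(\sup_{\mathcal Q}\zeta>u\Big)=(1+o(1))\,|\mathcal Q|\,\lambda_W(u).$$

## 4. Proofs of Theorems 3.1 and 3.2 and Corollary 3.1

Throughout, $n$ is large and $\ell=\log K$. We write $\tilde O(x)$ for a quantity bounded by $C\ell^Cx$. The positive constants $C$ and $\kappa$ may change from line to line. An event is *overwhelming* if its complement has probability $O(e^{-K\ell})$. All curves and intervals lie in the window $[-K^{11},K^{11}]^2$. The numerical exponents are not optimized.

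We use three published results.

**(T1)** Put independent nonnegative weights, with $L_3$-norms at most $M$, on the cells of a $j\times j$ grid. The largest total weight of a path that moves right or down has expectation at most $CMj$. This follows by stochastic domination from Martin's bound $Cj\int_0^\infty\mathbb P(\text{weight}>x)^{1/2}dx$ for i.i.d. weights [19].

**(T2)** Let $Z$ be the supremum of a separable family of compensated Poisson integrals, with integrands bounded by $M$ and variances at most $v$. Then
$$\mathbb P\Big(|Z-\mathbb EZ|>C\sqrt{(v+M\,\mathbb EZ)x}+CMx\Big)\le2e^{-x}.$$
This is the Poisson limit of Theorems 1.1 and 1.2 in [17]. For a single integral it is Bernstein's inequality.

**(T3)** Give independent symmetric signs to $N$ i.i.d. uniform points in the square. The largest sum of the signs in a lower set has expectation of order $\sqrt N(\log N)^{3/4}$ [25, 18, 23].

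The jumps of $W$ are $O(n^{-\kappa})$, and we only use (T2) with $x\le K^C$. So for $W$ the terms involving $M$ are always negligible.

**Lemma 4.1.** *Let $\Pi$ be a Poisson process of intensity $N\ge2$ on $[0,1]^2$ with i.i.d. marks $\omega$. Let $Z(E)$ be the compensated sum of $g(x,\omega)$ over its points in $E$, where $\sup_x\|g(x,\cdot)\|_4\le M$. Let $\mathcal L$ range over lower sets.*

*(i) We have $\mathbb E\sup|Z(\mathcal L)|\le CM\sqrt N\log N$.*

*(ii) Suppose that $g$ does not depend on $x$, that $\|g\|_2=1$, and that $k=N/m^2\ge2$. Then*
$$\big|N^{-1/2}\,\mathbb E\sup Z(\mathcal L)-\beta_m\big|\le C_M\big(\log k+k^{-1/18}\log2m\big).$$

*Proof.* Call a grid cell *cut* if it meets $\mathcal L$ without being contained in it. No cut cell lies strictly above and to the right of another. Hence the cut cells lie on one path as in (T1).

Start from the $m\times m$ grid and halve it until each cell has between one and four expected points. Then $\mathcal L$ is the disjoint union of the initial cells that it contains, some children of cut cells at each of $O(\log k)$ levels, and parts of the finest cut cells. Give a cell the weight $\sum|Z(\text{child})|$, or the total variation of $Z$ at the finest level. On the $j\times j$ grid these weights are independent, with $L_3$-norms at most $CM\sqrt N/j$. By (T1), each level contributes at most $CM\sqrt N$ to the expected supremum. Taking $m=1$ gives (i).

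For (ii), it remains to compare the variables $k^{-1/2}Z(\text{cell})$ on the initial grid with normal variables. By the mean central limit theorem [10], they can be coupled independently with $L_1$-errors $O(k^{-1/2})$. Fourth moments are bounded, so by interpolation the $L_3$-errors are $O(k^{-1/18})$. Apply the same dyadic decomposition to the array of centered errors. It shows that their largest absolute sum over a lower set has expectation $O(k^{-1/18}m\log2m)$. ∎

Part (ii) with symmetric signs, together with (T3), gives $b_n\asymp K^{3/4}$. Apply (ii) with $m=\lceil n^{1/4}K^{-C}\rceil$ and $C$ large, and compare both $\beta_m$ and $b_n$ with the case $N=\sqrt nK^{20}$. This gives
$$N^{-1/2}\,\mathbb E\sup Z(\mathcal L)=b_n+O(\ell)\qquad\text{whenever }N=\sqrt n\,K^{O(1)}. \tag{4.1}$$

We now turn (4.1) into a surface tension. For $|v|\le c$, let
$$k(v)=c^2-c\sqrt{c^2-v^2}.$$
Then $v^2/2\le k(v)\le(1+v^2/c^2)v^2/2$. Also $k''\ge1$, and $k''\le2$ on $[-c/2,c/2]$.

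Let $\delta\asymp K^{-20}$ be a power of two. A *box* is a pair $(J,y)$, where $y\in\delta\mathbb Z$ and $J$ is an interval with ends in $\delta\mathbb Z$ and length $\lambda\in[K^{-9},1]$. Its *error* is the infimum of the numbers $\epsilon\ge0$ with the following property. For all $p,q\in[y-2c\lambda,y+2c\lambda]$ such that $v=(q-p)/\lambda$ lies in $[-c,c]$:

- every curve on $J$ from height $p$ to height $q$ satisfies $W_J[\gamma]\le W_J[y]+\lambda\{c^2-k(v)+\epsilon\}$;
- some such curve stays within $\lambda$ of its chord and satisfies $W_J[\gamma]\ge W_J[y]+\lambda\{c^2-k(v)-\epsilon\}$.

**Lemma 4.2.** *On an overwhelming event, any $m$ boxes whose intervals have equal lengths and disjoint interiors have average error*
$$\tilde O\big(K^{-5/12}+\sqrt{c/m}\big).$$

*Proof.* Fix a box. Let $\delta'=c\lambda/\lceil K^4\rceil$, and first take $p,q\in y+\delta'\mathbb Z$. The curves from $p$ to $q$ fill a parallelogram of area $\lambda^2(c^2-v^2)/(2c)$. This area is either zero or at least $K^{-C}$. An affine map sends the parallelogram to the unit square and the curves to boundaries of lower sets. Since $b_n=c\sqrt{2cK}$, (4.1) gives
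$$\mathbb E\sup_\gamma\{W_J[\gamma]-W_J[y]\}=\lambda\big\{c^2-k(v)+O(\ell\sqrt{c/K})\big\}.$$
Now divide the chord into $\lceil c\rceil$ equal parts, and allow only curves through the division points. They stay within $\lambda/2$ of the chord. By additivity, the same formula holds for them. All variances are $O(c\lambda^2/K)$. By (T2), both suprema are within $C\lambda\sqrt{cx/K}$ of their means with probability at least $1-2e^{-x}$, for $1\le x\le K^C$.

For general $p,q$, round both down to $y+\delta'\mathbb Z$, which preserves $|q-p|\le c\lambda$. To pass from either pair of ends to the other, truncate the curve successively by the four lines of slope $\pm c$ through the new ends. This moves it by at most $\delta'$. Each truncation changes $W_J$ by the difference of the masses of two lower sets within a strip. There are $O(K^4)$ possible strips, each of slope $\pm c$ and area $O(\delta'\lambda)$. By Lemma 4.1(i), the largest such difference in a strip has expectation $O(K\sqrt{\delta'\lambda/K})=o(\lambda\sqrt{c/K})$, and (T2) applies to it. The change in $k(v)$ is $O(c^2/K^2)$.

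A union bound over $K^{O(1)}$ choices now shows that $X=\text{error}/(C\sqrt{c/K})$ satisfies
$$\mathbb P(X>\ell+\sqrt x)\le e^{-x},\qquad 0\le x\le K^2 .$$
In particular, on an overwhelming event all boxes have $X\le\ell+K$. The variables $Y=(X-\ell)_+\wedge K$ satisfy $\mathbb Ee^{Y^2/2}\le2$, and they are independent for disjoint intervals. There are at most $e^{Cm\ell}$ families of $m$ boxes. So, on an overwhelming event, $\sum Y_i^2\le C\ell(m+K)$ for every family. Apply the Cauchy–Schwarz inequality and use $\sqrt{c/K}\asymp K^{-5/12}$. ∎

Let $\eta\asymp K^{-7/12}$ be a power of two, and put
$$\epsilon_n=K^{-5/24},\qquad S=K^{1/20},\qquad\mathcal E(\psi)=\frac12\int_J(\psi'^2+\psi^2).$$
A *mesh interval* has ends in $\eta\mathbb Z$ and length at least one. The *skeleton* $\phi$ of a curve interpolates linearly its values on $\eta\mathbb Z$, rounded down to $\delta\mathbb Z$. For a function $\psi$, the step function $\bar\psi$ equals $\psi(i\eta)$, rounded down to $\delta\mathbb Z$, on $(i\eta,(i+1)\eta]$.

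There are $\exp\{O(\ell|J|/\eta)\}$ such step functions on $J$. By Bernstein's inequality, on an overwhelming event all pairs of them satisfy
$$|W_J[\bar\phi]-W_J[\bar\psi]|=\tilde O\Big(1+\Big\{(1+K^{-5/12}|J|)\int_J|\bar\phi-\bar\psi|\Big\}^{1/2}\Big). \tag{4.2}$$
Let $\Omega_n$ be the intersection of this event with that of Lemma 4.2. The next three lemmas are deterministic statements on $\Omega_n$.

**Lemma 4.3.** *Let $\gamma$ be a curve on a mesh interval $J$, with skeleton $\phi$. Let $\psi$ have Lipschitz constant $\tilde O(S)$ and agree with $\phi$ at the ends of $J$. There is a curve $\tilde\gamma$ with the same ends as $\gamma$, such that $|\tilde\gamma-\psi|\le1$ and*
$$\begin{aligned}V_a(\tilde\gamma)-V_a(\gamma)\ge{}&W[\bar\psi]-W[\bar\phi]+\mathcal E(\phi-a)-\mathcal E(\psi-a)\\&-\tilde O(\epsilon_n)\{|J|+\mathcal E(\phi-a)+\mathcal E(\psi-a)\}.\end{aligned}$$

*Proof.* Use boxes of length $\eta$. There are at least $1/\eta$ of them, so their average error is $\tilde O(\epsilon_n)$. Bound $W[\gamma]$ from above by the first property of boxes and $k(v)\ge v^2/2$.

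Build $\tilde\gamma$ from the second property. Let it pass through the ends of $\gamma$ and through the values of $\psi$ at the interior points of $\eta\mathbb Z$. Its chords have slopes $\tilde O(S)$, and $S^2/c^2=o(\epsilon_n)$. Hence $k(v)\le(1+\tilde O(\epsilon_n))v^2/2$ for these chords. Linear interpolation does not increase $\int\psi'^2$.

The terms $c^2|J|$ cancel. Finally, $|\gamma-\phi|$ and $|\tilde\gamma-\psi|$ are $O(c\eta)=o(\epsilon_n)$, which controls the quadratic terms. Rounding contributes errors of smaller order. ∎

Here is a first consequence. Suppose that $|\phi-a|\le h$ at the ends of $J$, where $1\le h\le|J|/2$. Let $\psi$ move from each end to the level $a$ with slope $\pm1$, and stay there in between. Suppose that the resulting curve satisfies $V_a(\tilde\gamma)\le V_a(\gamma)+1+\vartheta\int|\tilde\gamma-\gamma|$, where $\vartheta\in\{0,1\}$. Then
$$\mathcal E(\phi-a)=\tilde O\big(h^3+|J|^{1/3}+(\epsilon_n+\vartheta)|J|\big). \tag{4.3}$$
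Indeed, write $E=\mathcal E(\phi-a)$. We have $\mathcal E(\psi-a)=O(h^3)$ and $\int|\bar\phi-\bar\psi|=O(\sqrt{|J|E}+h^2)$. Young's inequality therefore bounds the right-hand side of (4.2) by $E/4+\tilde O(h^2+|J|^{1/3}+K^{-5/18}|J|)$. Also $\int|\tilde\gamma-\gamma|\le E/4+O(h^2+|J|)$. Lemma 4.3 now gives (4.3).

**Lemma 4.4.** *There is an integer $H=\tilde O(1)$, with $H\ge\ell^2$, for which the following holds. Let $\gamma$ be a curve on $[t_0-R,t_0+R]$ whose ends are within $K^2$ of $a$. Suppose that $V_a(\tilde\gamma)\le V_a(\gamma)+1+\int|\tilde\gamma-\gamma|$ for all curves with the same ends. Then $|\gamma-a|\le H-1$ on $[t_0-R/2,t_0+R/2]$.*

*Proof.* Write (4.3) as $\mathcal E(\phi-a)\le\ell_1(h^3+|J|)$, where $\ell_1=\ell^C\to\infty$. Apply it to the largest mesh interval. This gives total energy at most $3\ell_1R$. Consequently, within $R/4$ of each end there is a vertex with $|\phi-a|\le\ell_1$.

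Given $t$ with $|t-t_0|\le R/2$, let $J$ be the shortest interval that contains $[t-\ell_1,t+\ell_1]$ and has such vertices as its ends. On the rest of $J$ we have $|\phi-a|\ge\ell_1-1$, since $\phi$ changes by $o(1)$ between vertices. Thus, on $J$,
$$\tfrac12(\ell_1-1)^2(|J|-2\ell_1)\le\mathcal E(\phi-a)\le\ell_1(\ell_1^3+|J|).$$
It follows that $|J|=O(\ell_1^2)$ and $\mathcal E(\phi-a)=O(\ell_1^4)$. Sobolev's inequality gives $|\phi(t)-a|=O(\ell_1^2)$. ∎

Call a curve *$a$-optimal on $J$* if $|\gamma-a|\le H$ on $J$ and
$$V_a(\tilde\gamma)\le V_a(\gamma)+K^{-10}$$
for all curves on $J$ that have the same ends and satisfy $|\tilde\gamma-a|\le D$. This property passes to subintervals. By Lemma 4.4, a maximizer for $(t,a)$ is $a$-optimal on $[t-R/2,t+R/2]$. All competitors used below stay within $O(H)=o(D)$ of $a$. In particular, (4.3) holds for $a$-optimal curves with $\vartheta=0$ and $h=H+1$.

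At distance at least one from the ends of $J$, an $a$-optimal curve satisfies
$$|\gamma(t)-\gamma(t')|=\tilde O(K^{1/24})\,\big(|t-t'|\vee K^{-7}\big). \tag{4.4}$$
To see this, take a dyadic interval of length $\lambda\in[K^{-8},1]$. Let $v$ be the slope of the chord of $\gamma$ over it, and $v',v''$ the slopes over its halves. Use the three corresponding boxes, with $y$ the rounded value of $\gamma$ at the midpoint. Each has error $\tilde O(\sqrt c)$. Bound $W[\gamma]$ from above on the halves, and compare $\gamma$ with the curve supplied by the large box. This gives
$$\tfrac12(v'-v)^2\le\tfrac12\{k(v')+k(v'')\}-k(v)=\tilde O(\sqrt c).$$
Slopes over unit intervals are at most $2H$, and there are $O(\ell)$ scales. So all these dyadic slopes are $\tilde O(c^{1/4})$. Decomposing $[t,t']$ into dyadic intervals, and using the $c$-Lipschitz bound below length $K^{-8}$, gives (4.4).

The next lemma is the key step. Its two curves need not have related boundary values, and it is essential that $L\Delta_L\to0$.

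**Lemma 4.5.** *Let $K^{1/7}\le L\le K$ and $\Delta_L=K^{-\nu/2}/L$. Suppose that $\gamma_1$ is $a$-optimal and $\gamma_2$ is $(a+\Delta_L)$-optimal on $[t_0-L,t_0+L]$. Then*
$$\gamma_1(t_0)\le\gamma_2(t_0)+K^{-2}.$$

*Proof.* Suppose not. Put $g=(\gamma_1-\gamma_2)_+$ and $N=\lceil\ell\rceil$, and let
$$\mathcal A_j=\int_{|t-t_0|\le jL/(2N)}g,\qquad 1\le j\le N .$$
Since $g$ is $2c$-Lipschitz, $\mathcal A_1\ge K^{-5}$. By (4.3), both curves have mean squared distance $\tilde O(L^{-2/3}+\epsilon_n)$ from their levels. Hence
$$\mathcal A_N=\tilde O(LK^{-1/21}). \tag{4.5}$$
We show that $\mathcal A_j$ grows too fast for this to hold.

Fix $j<N$. Let $\lambda$ be
$$\min\{K^{1.9\nu}\Delta_L\mathcal A_j,\;K^{-0.046}\}$$
rounded down to $\delta\mathbb Z$, so that $\lambda\ge K^{-7}$. The range of integration of $\mathcal A_{j+1}$ adds a left and a right block to that of $\mathcal A_j$. Consider intervals $[s,s+\lambda]$ in these blocks, with $s\in\delta\mathbb Z$.

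Call such an interval *good* if its box, at the rounded height $\gamma_1(s)$, has error at most $K^{-2\nu}$. In each block, each residue class of $s$ modulo $\lambda$ gives $m\ge K^{0.188}$ disjoint intervals. By Lemma 4.2, their average error is $O(K^{-0.01})$. So all but a fraction $o(1)$ of the intervals are good.

Call an interval a *gate* if it is good and $g\le K^{-\nu}\lambda$ at both of its ends. We claim that one of the two blocks has no gate.

Otherwise choose one gate in each block. Between the gates, replace $\gamma_1$ by $\gamma_1\wedge\gamma_2$ and $\gamma_2$ by $\gamma_1\vee\gamma_2$. The sum of the two noise terms is unchanged. So on this stretch $V_a(\gamma_1)+V_{a+\Delta_L}(\gamma_2)$ increases by $\Delta_L\int g\ge\Delta_L\mathcal A_j$.

It remains to reconnect the curves across the gates. Consider the right gate, the left one being symmetric. Write $p_i=\gamma_i(s)$ and $q_i=\gamma_i(s+\lambda)$. If $p_1\le p_2$, nothing needs to be done. Otherwise $0<p_1-p_2\le\lambda$, and by (4.4) all four heights are within $\tilde O(K^{1/24}\lambda)$ of each other. Join $p_2$ to $q_1$ and $p_1$ to $q_2$ by the curves supplied by the box. The loss has three parts.

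- The box errors cost at most $4K^{-2\nu}\lambda$.
- The terms involving $k$ cost
$$\frac1\lambda\int_{p_2}^{p_1}\!\!\int_{q_2}^{q_1}k''\Big(\frac{q-p}\lambda\Big)dq\,dp\le\frac{2g(s)g(s+\lambda)}\lambda\le2K^{-2\nu}\lambda .$$
- The quadratic terms cost $\tilde O(K^{1/24}\lambda^2)=o(K^{-2\nu}\lambda)$, because $\lambda\le K^{-0.046}$.

The new curves have the original ends. Optimality therefore gives
$$\Delta_L\mathcal A_j\le2K^{-10}+CK^{-2\nu}\lambda=o(\Delta_L\mathcal A_j),$$
which is impossible. This proves the claim.

In a block with no gate, $g(s)+g(s+\lambda)>K^{-\nu}\lambda$ for all but a fraction $o(1)$ of the points $s\in\delta\mathbb Z$. Since $c\delta=o(K^{-\nu}\lambda)$, it follows that
$$\mathcal A_{j+1}\ge K^{-\nu}\lambda L/(20N).$$
If the second term attains the minimum that defines $\lambda$, this is at least $LK^{-0.047}/(40N)$. That contradicts (4.5), as $0.047<1/21$. So the first term attains it for every $j$, and
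$$\mathcal A_{j+1}\ge K^{0.4\nu}\mathcal A_j/(40N)\ge K^{0.3\nu}\mathcal A_j .$$
Since $N\to\infty$, this also contradicts (4.5). ∎

The constant $I$ comes from an obstacle problem. Put
$$B=\int_0^\infty\frac{\sqrt{\sinh t}}{\cosh^2t}\,dt=\frac{\Gamma(3/4)^2}{\sqrt\pi},\qquad\text{so that}\qquad I=\frac1{3B^2}.$$
The function $v_r(t)=(1-\cosh t/\cosh r)_+$ solves $-v''+v=1$ on $(-r,r)$. Its maximum is $1-\operatorname{sech}r$ and its integral is $2(r-\tanh r)$. For $\mu>0$, define $r_\mu(s)$ by $\sinh r_\mu(s)=\mu/s^2$. Fubini's theorem gives
$$\int_0^\infty(1-\operatorname{sech}r_\mu)\,ds=\mu^{1/2}B,\qquad\int_0^\infty s^2(r_\mu-\tanh r_\mu)\,ds=\tfrac13\mu^{3/2}B. \tag{4.6}$$

**Lemma 4.6.** *Let $\phi$ be Lipschitz on $J\supset[t_0-2H,t_0+2H]$, with $|\phi|\le H+1$ and $\phi(t_0)\ge u$. For $s\ge0$, let $\psi_s$ attain*
$$\Theta(s)=\max\Big\{\mathcal E(\phi)-\mathcal E(\psi)-s\int(\phi-\psi):\ \psi\le\phi,\ \psi=\phi\text{ at the ends of }J\Big\}.$$
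*Then $\int_0^S\Theta(s)\,ds\ge Iu^3-O(S^{-3})$, uniformly for $u$ in compact subsets of $(0,\infty)$.*

*Proof.* We use the standard properties of the obstacle problem [16]. The solution $\psi_s$ is unique and nondecreasing in $s$. It satisfies $-\psi_s''+\psi_s\le s$ weakly, with equality where $\psi_s<\phi$.

Put $\mathcal A(s)=\int(\phi-\psi_s)$. Since $\Theta\ge0$, we have $\mathcal E(\psi_s)+s\mathcal A(s)\le\mathcal E(\phi)$. Hence $\psi_s\to\phi$ uniformly as $s\to\infty$. By the maximum principle, $\psi_0(t_0)\le(H+1)/\cosh2H=o(S^{-3})$.

Let $O_s$ be the component of $\{\psi_s<\phi\}$ that contains $t_0$, possibly empty, and let $2r(s)$ be its length. For $s<s'$, put $d=\psi_{s'}-\psi_s\ge0$. On $O_s$ we have $-d''+d\le s'-s$, and $d$ vanishes at the ends. On $O_{s'}$ we have $-d''+d=s'-s$. Comparison with translates of $v_r$ gives
$$d(t_0)\le(s'-s)\{1-\operatorname{sech}r(s)\},\qquad\int d\ge2(s'-s)\{r(s')-\tanh r(s')\}.$$
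As $r$ is monotone, summing over fine partitions yields
$$u-\psi_0(t_0)\le\int_0^\infty(1-\operatorname{sech}r)\,ds,\qquad\mathcal A(s)\ge2\int_s^\infty(r-\tanh r).$$
The convex function $\Theta$ has derivative $-\mathcal A$, so $\Theta(s)\ge\int_s^\infty\mathcal A$. Therefore
$$\int_0^S\Theta\ge\int_0^\infty\chi(s)\,(r-\tanh r)\,ds,$$
where $\chi(s)=s^2$ for $s\le S$, and $\chi(s)=2Ss-S^2\ge Ss$ for $s>S$.

Take $\mu=(u/B)^2$, and let
$$\Psi(x)=\max_{r\ge0}\{\mu(1-\operatorname{sech}r)-x(r-\tanh r)\}.$$
For $x=s^2$ the maximum is attained at $r_\mu(s)$. So (4.6) gives $\int_0^\infty\Psi(s^2)ds=\frac23\mu^{3/2}B$. Also $0\le\Psi(x)\le C/x^2$. Consequently,
$$\int_0^S\Theta\ge\mu\{u-\psi_0(t_0)\}-\int_0^\infty\Psi(\chi(s))\,ds\ge\mu u-\tfrac23\mu^{3/2}B-O(S^{-3}).$$
The main term equals $u^3/(3B^2)$. ∎

For a function $h$ supported in the window and bounded by a power of $K$, let $\mathbb P_h$ be the law with density proportional to $e^{KW(h)}$. Under $\mathbb P_h$ the marked process is again Poisson. Its intensity is multiplied by $\exp\{\sqrt{K/\rho}\,h\xi\}=1+O(n^{-\kappa})$. By (3.1),
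$$\log\mathbb Ee^{KW(h)}=\tfrac12K\|h\|_2^2+O(n^{-\kappa}), \tag{4.7}$$
and the mean of $W$ under $\mathbb P_h$ has density $h+O(n^{-\kappa})$.

**Proof of Theorem 3.1.** *Upper bound on $P^+$.* Suppose that $\Omega_n$ holds and that a maximizer $\gamma$ for $(t_0,a)$ has $\gamma(t_0)-a>u$. Let $\phi$ be its skeleton on the shortest mesh interval $J$ containing $[t_0-2H,t_0+2H]$. Rounding $a$ to $\delta\mathbb Z$ has a negligible effect on the estimates below. To simplify the notation, take $a=0$.

By (4.3) and (4.4), $\mathcal E(\phi)=\tilde O(1)$ and $|\phi'|=\tilde O(K^{1/24})$. Let $\psi_s$ be as in Lemma 4.6, for $s\le S$. Then $\mathcal E(\psi_s)\le\mathcal E(\phi)$ and $|\psi_s|\le H+1$. On each component of $\{\psi_s<\phi\}$, the mean slope of $\psi_s$ equals that of $\phi$, and $|\psi_s''|=O(S)$. Thus $|\psi_s'|=\tilde O(S)$. Lemma 4.3 and the optimality of $\gamma$ give
$$W[\bar\phi]-W[\bar\psi_s]\ge\Theta(s)+s\mathcal A(s)-\tilde O(\epsilon_n).$$
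Define the test function
$$h(t,y)=\int_0^S\mathbf 1\{t\in J,\ \bar\psi_s(t)<y\le\bar\phi(t)\}\,ds .$$
The sets in this integral are nested. Hence $\frac12\|h\|_2^2=\int_0^Ss\mathcal A(s)\,ds+\tilde O(S^3\eta)$. We have $\phi(t_0)\ge u-O(c\eta)$ and $S\epsilon_n\le S^{-3}=K^{-0.15}$. So Lemma 4.6 yields
$$W(h)-\tfrac12\|h\|_2^2\ge Iu^3-\tilde O(K^{-0.15}). \tag{4.8}$$
The function $h$ is determined by $J$, $\phi$ and the rounded level. It therefore belongs to a deterministic family of size $\exp\{\tilde O(K^{7/12})\}$. Markov's inequality, (4.7) and a union bound give
$$P^+(u)\le\exp\{-KIu^3+\tilde O(K^{0.85})\}.$$

*Lower bound on $P^+$.* Work on $J=[-2H,2H]$ with $a=0$. Define $\mu$ by $\mu^{1/2}B=u+C_1S^{-3}$, where $C_1$ is a large constant. For $1\le j\le N=\lceil SK\rceil$, put $s_j=j/K$ and $r_j=r_\mu(s_j)$. Let
$$\chi_0(t)=-2H\frac{\cosh t}{\cosh2H},\qquad\chi_j=\chi_0+\frac1K\sum_{i\le j}v_{r_i}.$$
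All $r_j$ are $O(\ell)$, and $|\chi_N'|=\tilde O(1)$. On $(-r_j,r_j)$ we have $-\chi_j''+\chi_j=s_j$. Let $h_0$ equal $s_j$ on $\{\chi_{j-1}(t)<y\le\chi_j(t)\}$, and zero elsewhere.

By (4.6) and $1-\operatorname{sech}r_\mu(s)=O(s^{-4})$, we can choose $C_1$ so that $\chi_N(0)\ge u+2S^{-3}$. The function $\chi_N$ is even, and $\chi_N''\ge-2S$ on $(-r_N,r_N)$. So its graph lies above the rectangle
$$E_0=\{|t|\le r_N\wedge S^{-2},\ u<y\le u+S^{-3}\},\qquad|E_0|\asymp S^{-5}.$$
Put $h=h_0+S\mathbf 1_{E_0}$. By (4.6), $\frac12\|h\|_2^2\le Iu^3+O(S^{-3})$.

Let $\phi$ be any Lipschitz function with $|\phi|\le H+1$. The difference $d=\phi\vee\chi_j-\phi\vee\chi_{j-1}$ is supported in $[-r_j,r_j]$, and $\phi\vee\chi_j=\chi_j$ where $d>0$. Hence
$$\mathcal E(\phi\vee\chi_j)-\mathcal E(\phi\vee\chi_{j-1})\le\int(\chi_j'd'+\chi_jd)=s_j\int d .$$
In the same way, $\mathcal E(\phi\vee\chi_0)\le\mathcal E(\phi)$. Write $\psi=\phi\vee\chi_N$ and sum over $j$. If $\phi\le u$ on $[-1,1]$, we obtain
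$$\iint_{\phi<y\le\psi}h-\mathcal E(\psi)+\mathcal E(\phi)\ge S|E_0|\asymp K^{-1/5}. \tag{4.9}$$

Now consider the event that $W(h)\le\|h\|_2^2+K^{-1/4}$ and that
$$\Big|W[\bar\psi]-W[\bar\phi]-\int_J\int_{\bar\phi}^{\bar\psi}h\Big|=\tilde O\big((\eta K)^{-1/2}\big)=\tilde O(\epsilon_n)$$
for all pairs of our step functions bounded by $2H$. By Bernstein's inequality and a union bound, its $\mathbb P_h$-probability tends to one. By (4.7), its $\mathbb P$-probability is at least $\exp\{-KIu^3-O(K^{0.85})\}$. Intersecting it with $\Omega_n$ does not affect this bound.

On the intersection, every maximizer for $(0,0)$ exceeds $u$ at some $t\in[-1,1]$. Otherwise (4.9) and Lemma 4.3 would improve it, since $\tilde O(\epsilon_n)=o(K^{-1/5})$. Here replacing $\phi,\psi$ by $\bar\phi,\bar\psi$ in the integral of $h$ costs only $\tilde O(S^2\eta)$. Lemma 4.5 with $L=K$ now gives $\zeta^+(t,\Delta_K)>u-2\Delta_K$. The lower bound follows by stationarity. ∎

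**Proof of Theorem 3.2.** Let $M=\sup_{[0,D]^2}\zeta^+$ and $\mathcal F=-K^{-1}\log P^+$. Take
$$K^{-1-\nu/4}\le\Delta\le K^{-0.144},\qquad L=K^{-\nu/4}/\Delta .$$
Then $K^{1/7}\le L\le K$ and $\Delta_L=K^{-\nu/4}\Delta$. Let $E=[-L,D+L]\times[-2D,3D]$ and $h=\Delta\mathbf 1_E$, so that
$$\|h\|_2^2=O(LD\Delta^2)=O(K^{-\nu/8}\Delta).$$

Couple the tilted process under $\mathbb P_{\pm h}$ with a standard noise $W'$, by thinning a common Poisson process. The centered difference is a compensated sum whose integrand, before normalization, has $L_4$-norm $O(n^{-\kappa})$. By Lemma 4.1(i) and (T2), on an overwhelming event the tilted noise equals $W'\pm h\,dt\,dy$ up to $O(n^{-\kappa})$, uniformly over regions between two curves with the same ends.

Let $\gamma$ be a maximizer for $(t,a)\in[0,D]^2$ under the tilted noise. Lemma 4.4 applies to it with the noise $W'$. Since $h$ is constant on $E$, it follows that $\gamma$ is $(a\pm\Delta)$-optimal for $W'$ on $[t-L,t+L]$. By Lemma 4.5,
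$$\gamma(t)-a\le\zeta^+_{W'}(t,a\pm\Delta+\Delta_L)\pm\Delta+2\Delta_L .$$
By stationarity,
$$\mathbb P_{\pm h}(M>u)\le P^+(u\mp\Delta-2\Delta_L)+O(e^{-K\ell}).$$
By Theorem 3.1, the last term is a relative error of order at most $1/n$.

The Cauchy–Schwarz inequality and (4.7) give
$$P^+(u)^2\le\mathbb P_h(M>u)\,\mathbb P_{-h}(M>u)\exp\{K\|h\|_2^2+O(n^{-\kappa})\}.$$
Put $\theta=K^{-\nu/10}$ and take logarithms. Since $\mathcal F$ is nondecreasing, we obtain, uniformly for $x$ in compact subsets of $(0,\infty)$,
$$\mathcal F(x)+\mathcal F(x+2\Delta)\le2\mathcal F\big(x+(1+\theta)\Delta\big)+\theta\Delta . \tag{4.10}$$

Write $\mathcal F[x,x']$ for the difference quotient of $\mathcal F$. Then (4.10) implies
$$\mathcal F[x,x+(1+\theta)\Delta]\ge\frac{\mathcal F[x,x+2\Delta]-\theta}{1+\theta},$$
$$\mathcal F[x+(1+\theta)\Delta,x+2\Delta]\le\frac{\mathcal F[x,x+2\Delta]+\theta}{1-\theta}.$$
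Start from $[u,u+d]$, where $K^{-1-\nu/5}\le d\le K^{-1/2}$. Apply the first inequality repeatedly, keeping the left end fixed. Separately, apply the second repeatedly, keeping the right end fixed. In each case, after $O(\ell)$ steps the interval has length of order $K^{-0.145}$. On such an interval, Theorem 3.1 shows that the difference quotient is $3Iu^2+O(K^{-0.004})$. Therefore
$$\mathcal F[u,u+d]=3Iu^2+O(\theta\ell).$$
This proves the theorem for $|s|\ge K^{-\nu/5}$. For smaller $|s|$ it follows by monotonicity. ∎

**Proof of Corollary 3.1.** Covering $\mathcal Q$ by $(1+o(1))|\mathcal Q|/D^2$ squares of side $D$ gives the upper bound. For the lower bound, pack $(1-o(1))|\mathcal Q|/D^2$ such squares into $\mathcal Q$, at mutual distances at least $\sqrt D$. Consider the exceedance events for each square and each sign.

On $\Omega_n$, an exceedance produces a test function $h$ that satisfies (4.8). It is supported within $O(H)$ of the square. It is nonnegative for $\zeta^+$ and nonpositive for $\zeta^-$. For two distinct events we therefore have $\int h_1h_2\le0$, and so
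$$W(h_1+h_2)-\tfrac12\|h_1+h_2\|_2^2\ge2Iu^3-o(1).$$
As before, the probability of both events is at most $n^{-2Iu^3+o(1)}$. There are $K^{O(1)}$ pairs, while each single event has probability $n^{-Iu^3+o(1)}$. Bonferroni's inequality completes the proof. ∎

## 5. Proof of Theorems 2.1, 2.2 and 2.3

In (R), choose $\kappa>0$ with $q(1/4-\kappa)>1$. Replace each error by zero if its absolute value exceeds $n^{1/4-\kappa}/2$. With probability tending to one, no observation changes. The truncated errors have mean $O(n^{-3/4})$, and they are within a negative power of $n$ of the original errors in $L_4$. Let $\xi$ be a truncated error, rescaled to have second moment one. In (D), let $\xi=1$.

We first need a rough bound that keeps the level curves inside the local windows.

**Lemma 5.1.** *With probability tending to one, $|\hat f_n-f|\le CK^2n^{-1/4}$ at all points at distance at least $n^{-1/4}$ from the boundary.*

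*Proof.* Let $F=\mathbb EF_n$ and $G=\mathbb EG_n$. Consider all rectangles $E$ with corners in $n^{-1}\mathbb Z^2$ and area at least $n^{-1/2}$. For a Poisson sample, Lemma 4.1(i) and (T2) show that
$$\sup_{\mathcal L}\big\{|(F_n-F)(\mathcal L\cap E)|+|(G_n-G)(\mathcal L\cap E)|\big\}\le CK\sqrt{|E|/n} \tag{5.1}$$
for all such $E$, except with probability $O(n^{-2})$. Conditioning on the sample size multiplies this probability by $O(\sqrt n)$. So (5.1) also holds for our sample, with probability tending to one.

Fix $x$, and let $h=n^{-1/4}$, $x'=x-(h,h)$ and $a=\hat f_n(x)$. The set $Y=\{\hat f_n\ge a\}\cap\{z:z\ge x'\}$ contains the square $[x',x]$. Removing it from $\{\hat f_n\ge a\}$ leaves a lower set. Hence $F_n(Y)\ge aG_n(Y)$ by (2.1).

Cut $Y$ vertically at distances $h,2h,4h,\dots$ from $x'$, and cut the first strip horizontally in the same way. Since $Y$ is a lower set of the quadrant above $x'$, each of the $O(K)$ pieces lies in a rectangle of area at most $|Y|$. Enlarge this rectangle to one allowed in (5.1), of area $O(|Y|)$. The indicator of the piece is a signed sum of four indicators of sets $\mathcal L\cap E$. Thus $(F_n-F)(Y)$ and $(G_n-G)(Y)$ are $O(K^2\sqrt{|Y|/n})=O(K^2h|Y|)$.

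Since $F(Y)\le\{f(x')+O(n^{-3/4})\}G(Y)$, we conclude that $a\le f(x)+CK^2h$. For the opposite bound, use the sets $\{\hat f_n<a\}\cap\{z:z\le x+(h,h)\}$ and let $a\downarrow\hat f_n(x)$. ∎

Partition $T_n$ into congruent rectangles $C_z$, with centers $z$ and sides of order $n^{-1/4}K^{10}$. Let $N_z$ be $C_z$ enlarged by $2n^{-1/4}K^9$ on every side. Put
$$r_z=A(z)\Big(\frac{2K}{nc}\Big)^{1/4}=A(z)\,n^{-1/4}(2K)^{1/3}b_n^{-1/6}. \tag{5.2}$$
With $d=x-z$, define $\Phi_z(x)=(t,y)$ by
$$y=\frac{f_1(z)d_1+f_2(z)d_2}{r_z},\qquad t=\frac{f_1(z)d_1-f_2(z)d_2}{c\,r_z}.$$
This map sends boundaries of lower sets to graphs of $c$-Lipschitz functions. Almost surely, no two of the random points share a coordinate. So every assignment of the points on a graph is realized by a lower set. Let $\chi_z=2f_1(z)f_2(z)/(cr_z^3)$ in (D), and divide this by $p(z)$ in (R).

**Lemma 5.2.** *The sample can be coupled with standard noises $W_z$ whose restrictions to the sets $\Phi_z(C_z)$ are independent, so that the following holds with probability tending to one. For all $z$, all $|a|\le K^{10}$ and all lower sets $\mathcal L$, with $E=\Phi_z(\mathcal L\cap N_z)$,*
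$$\chi_z\big(F_n-\{f(z)-r_za\}G_n\big)(\mathcal L\cap N_z)=W_z(E)+\int_E(a-y)\,dt\,dy+O(n^{-\kappa}).$$

*Proof.* Take a Poisson process of points $(x,\omega)\in\mathbb R^2\times[0,C]$ with intensity $n\,dx\,d\omega$, marked with errors. The points with $x\in[0,1]^2$ and $\omega\le p(x)$ form a sample of Poisson size. Obtain a sample of size $n$ by deleting points at random or adding independent ones. With probability tending to one, this involves at most $K\sqrt n$ points, and at most $K^{22}$ in any $N_z$. Each of them contributes $O(n^{-\kappa})$ to the left-hand side. So we may work with the Poisson sample.

Build $W_z$ from the images under $\Phi_z$ of the points with $\omega\le p(z)$, with marks $\xi$. Their intensity is $\rho_z=np(z)cr_z^2/\{2f_1(z)f_2(z)\}$, which satisfies (3.1). The independence is immediate. By (5.2), $(\rho_zK)^{-1/2}$ equals $\chi_z\sigma(z)/n$ in (R) and $\chi_z/n$ in (D).

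On $N_z$, the functions $f$, $\nabla f$, $p$ and $\sigma$ differ from their values at $z$ by $O(n^{-\kappa})$. Hence the means of the two sides agree up to $O(n^{-\kappa})$. Before normalization, the difference of the centered parts is a compensated sum. In (R) its integrand is
$$\{\sigma(x)\varepsilon+f(x)-f(z)+r_za\}\mathbf 1\{\omega\le p(x)\}-\sigma(z)\xi\,\mathbf 1\{\omega\le p(z)\},$$
and in (D) it is $\mathbf 1\{\omega\le f(x)\}-\mathbf 1\{\omega\le f(z)\}$. Both have $L_4$-norm $O(n^{-\kappa})$. They are affine in $a$, so it is enough to consider $a=\pm K^{10}$. Lemma 4.1(i), (T2) and a union bound over $z$ finish the proof. ∎

**Proof of Theorems 2.1 and 2.2.** Let $\mathcal Q_z=\Phi_z(C_z)$. Let $\mathcal Q_z'$ and $\mathcal Q_z''$ be the images of $C_z$ shrunk and enlarged by $n^{-1/4}K^9$. These three sets have asymptotically equal areas, and Corollary 3.1 applies to them. Write $\zeta_z$ for the field defined by $W_z$. Its value at a point depends on a region whose preimage has diameter $O(cr_zR)=o(n^{-1/4}K^9)$. Thus the suprema of $\zeta_z$ over the sets $\mathcal Q_z'$ are independent.

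Work on the events of Lemmas 5.1 and 5.2, and on $\Omega_n$ for every $W_z$. Let $\hat U_a$ be the curve that bounds $\Phi_z(\{\hat f_n\ge f(z)-r_za\})$. Take $(t,a)$ within distance one of $\mathcal Q''_z$. By Lemma 5.1, $|\hat U_a-a|\le K^2$ on $[t-R,t+R]$. By (2.1) and Lemma 5.2, $\hat U_a$ maximizes $V_a$ up to $O(n^{-\kappa})$ among curves on this interval with the same ends. Lemma 4.4 shows that it is $a$-optimal on $[t-K,t+K]$.

Let $\gamma_\pm$ be any maximizers for $(t,a\pm\Delta_K)$. Lemma 4.5 gives
$$\gamma_-(t)-K^{-2}\le\hat U_a(t)\le\gamma_+(t)+K^{-2},\qquad\Delta_K=o(1/K). \tag{5.3}$$
For $x\in N_z$ with $\Phi_z(x)=(t,y)$, we have $f(x)=f(z)-r_z\{y+O(n^{-\kappa})\}$. We also have the switching relation
$$y<\hat U_a(t)\ \Longrightarrow\ \hat f_n(x)\ge f(z)-r_za\ \Longrightarrow\ y\le\hat U_a(t).$$

For $x\in C_z$, choose $a$ with $\hat f_n(x)=f(z)-r_za$. Then $|a-y|\le K^2$, and $\{\hat f_n(x)-f(x)\}/r_z\le\hat U_a(t)-a+O(n^{-\kappa})$. Conversely, for $(t,a)$ within distance one of $\mathcal Q'_z$, a point just below $(t,\hat U_a(t))$ lies in $\mathcal Q_z$. There the error divided by $r_z$ is at least $\hat U_a(t)-a-O(n^{-\kappa})$. Negative errors are treated in the same way. By (5.3),
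$$\sup_{\mathcal Q_z'}\zeta_z-o(1/K)\le\sup_{C_z}\frac{|\hat f_n-f|}{r_z}\le\sup_{\mathcal Q_z''}\zeta_z+o(1/K), \tag{5.4}$$
simultaneously for all $z$. On $C_z$ we may replace $w$ by $w(z)$, with relative error $O(n^{-\kappa})$.

Define
$$u_z(\tau)=\frac{\tau w(z)}{r_z},\qquad\Lambda_n(\tau)=\sum_z|\mathcal Q_z|\,\lambda_{W_z}(u_z(\tau)),\qquad\tau_n=\inf\{\tau:\Lambda_n(\tau)\le1\}.$$
Let $u_*=(2I)^{-1/3}$ and $\tau_n^0=u_*\max_zr_z/w(z)$. We have $\sum|\mathcal Q_z|=n^{1/2+o(1)}$, and $\lambda_{W_z}(u)=n^{-Iu^3+o(1)}$ by Theorem 3.1. For each $\epsilon\in(0,1)$, it follows that $\Lambda_n((1+\epsilon)\tau_n^0)\to0$. By continuity, $r_z/w(z)$ is close to its maximum on a positive fraction of the cells, so also $\Lambda_n((1-\epsilon)\tau_n^0)\to\infty$. Hence
$$\tau_n\sim\tau_n^0\sim n^{-1/4}b_n^{-1/6}(K/I)^{1/3}\sup_{T_n}A/w. \tag{5.5}$$

For $\tau\sim\tau_n$, all $u_z(\tau)$ are bounded and at least $u_*-o(1)$. Theorem 3.2 with $s\to0$ shows that $\Lambda_n(\tau_n)\to1$. The cells with $u_z(\tau_n)>u_*+\epsilon$ contribute $o(1)$ to this sum.

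Put $\tau_n(x)=\tau_n\{1+2x/(3K)\}$. By Theorem 3.2, passing from $\tau_n$ to $\tau_n(x)$ multiplies the term of cell $z$ by $\exp\{-2Iu_z(\tau_n)^3x+o(1)\}$. Since $2Iu_*^3=1$, we obtain
$$\Lambda_n(\tau_n(x))\to e^{-x}.$$

Use the thresholds $u_z(\tau_n(x))$. By independence and Corollary 3.1, the probability of no exceedance in any $\mathcal Q_z'$ tends to $\exp\{-e^{-x}\}$. By the same corollary, the probability of an exceedance in some $\mathcal Q_z''$ but not in the corresponding $\mathcal Q_z'$ is $o(\Lambda_n(\tau_n(x)))=o(1)$. Now (5.4) and the continuity of the limit in $x$ give
$$\mathbb P\big(M_n\le\tau_n(x)\big)\to\exp\{-e^{-x}\}. \tag{5.6}$$
Together with (5.5), this proves Theorem 2.1. It also implies $m_n=\tau_n\{1+o(1/K)\}$, which proves Theorem 2.2. ∎

**Proof of Theorem 2.3.** Consider any deterministic sequence of pilot models for which the distances in (A4) are at most $n^{-\kappa/2}$ and the $q$th moment is at most $K$. For large $n$, the functions $\tilde f$ are decreasing and uniformly Lipschitz, and the sampling densities are bounded above and below. So the truncation and Lemma 5.1 remain valid for data from these models.

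Keep the maps $\Phi_z$, the factors $\chi_z$ and the laws of $W_z$ of the *true* model. The proof of Lemma 5.2 used only two facts. First, the parameters on $N_z$ are within a negative power of $n$ of the constants that define these objects. Second, the centered errors can be coupled with $\xi$ to the same accuracy in $L_4$. Both facts hold for the pilot models. So Lemma 5.2 holds for them, with $\tilde f(z)$ in place of $f(z)$.

Consequently (5.6) holds for the bootstrap statistic, with the same sequence $\tau_n$. The sequence of pilot models was arbitrary, so the convergence is uniform over such models. By (A4), the random pilot model is one of them with probability tending to one. Therefore
$$\hat q_n=\tau_n\big(x_\alpha+o_p(1)\big),\qquad\text{where }\exp\{-e^{-x_\alpha}\}=1-\alpha,$$
and $\tau_n(\cdot)$ is the function in (5.6). Applying (5.6) to the original sample gives $\mathbb P(M_n\le\hat q_n)\to1-\alpha$. ∎
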